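# The $1/T$ Rate of Wasserstein-Descent $\dot{\mathbb H}^1$-Ascent for Optimal Transport Barycenters Is Sharp

Claude

*Autonomous unpublished manuscript*

## Abstract

The Wasserstein-Descent $\dot{\mathbb H}^1$-Ascent (WDHA) algorithm of Kim, Yao, Zhu and Chen is designed to compute unregularized Wasserstein barycenters. Its guarantee is that the best of $T$ iterates has squared gradient norm $O(1/T)$. We prove that this rate cannot be improved under the hypotheses of their theorem, in any dimension $d\ge2$. We construct one fixed family of input densities, bounded above and below, on which every small, decreasing and summable sequence is a lower bound for the squared gradient norms of some run. These runs have uniformly bounded densities, and they exist for all step sizes covered by the guarantee. A second construction shows that $1/T$ is also the exact worst-case rate of Wasserstein gradient descent with exact transport maps, including the classical fixed-point iteration, for three smooth densities in the plane.

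## 1. Introduction

The Wasserstein barycenter (Agueh & Carlier, 2011) is the standard way to average probability measures in the geometry of optimal transport. It can be sought by Wasserstein gradient descent, which solves one transport problem per input at every iteration (Álvarez-Esteban et al., 2016; Zemel & Panaretos, 2019). The WDHA algorithm (Kim et al., 2025a) replaces each solve by a single Sobolev ascent step in the style of Jacobs & Léger (2020), projected onto $\alpha$-strongly convex and $\beta$-smooth potentials. For both methods, the general guarantee is that the squared gradient norms are summable. This gives the rate $O(1/T)$ for the best iterate.

There are reasons to hope for more. The objective is convex along mixtures, and gradient descent converges linearly on Gaussian inputs (Chewi et al., 2020; Altschuler et al., 2021). Later methods obtain global rates by working in the dual or by mirror descent (Kim et al., 2025b; Xu et al., 2026), but these results do not settle the speed of the two methods above.

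The rate $1/T$ is sharp for general Euclidean nonconvex and nonconvex-strongly-concave problems (Cartis et al., 2010; Carmon et al., 2020; Li et al., 2021). Those examples choose the objective freely, whereas we may only choose finitely many densities in a fixed dimension. Recent slow examples for other Wasserstein dynamics (An & Wang, 2026; Lin & Rigollet, 2026) rest on slowly relaxing modes and do not concern barycenters. We know of no earlier lower bound of order $1/T$ for either method.

**Contributions.**

- For fixed inputs satisfying the hypotheses of Kim et al. (2025a), the best of $T$ WDHA iterates can have squared gradient norm at least $c/(\tau T)$, where $\tau$ is the descent step size. This matches their bound in $T$ and in $\tau$ (Theorem 3.7).
- On the same inputs, a single run can stay above any small, decreasing and summable sequence, such as $c/(t\log^2(t+1))$. The objective values can approach their limit arbitrarily slowly.
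- Dropping the constraint and solving the transport problems exactly does not help. For each step size in $(0,1]$, Wasserstein gradient descent has worst-case rate $\Theta(1/T)$, and it has rate $t^{-1-o(1)}$ on one $C^\infty$ instance (Theorem 3.1).

The results have some limits. The WDHA example takes $\beta$ very close to $1$, which is the threshold at which the primal problem stops being geodesically convex. It also uses many copies of finitely many inputs and a designed initialization. The inputs of Theorem 3.1 vanish on part of the domain. Both bounds concern specific algorithms, and neither covers the variant of WDHA that replaces projection by double conjugation.

**Notations.** We identify an absolutely continuous measure with its density. We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $T_\nu^\mu$ for the optimal map from $\nu$ to $\mu$. Positive constants $c,C$ may change from line to line.

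## 2. Preliminary

### 2.1 Kantorovich Dual and $\dot{\mathbb H}^1$ Gradient

Let $\Omega\subset\mathbb R^d$ be convex and compact. Let $\mathbb F_{\alpha,\beta}$ be the set of $\alpha$-strongly convex, $\beta$-smooth functions on $\Omega$, modulo constants. Put $\varphi^*(y)=\max_{x\in\Omega}\langle x,y\rangle-\varphi(x)$, so that $\nabla\varphi^*(y)$ is the maximizing point. The dual functional
$$\mathcal I_\nu^\mu(\varphi)=\int\Big(\tfrac{|x|^2}2-\varphi\Big)d\nu+\int\Big(\tfrac{|y|^2}2-\varphi^*\Big)d\mu$$
is concave. For the inner product $\langle\varphi,\chi\rangle_{\dot{\mathbb H}^1}=\int_\Omega\langle\nabla\varphi,\nabla\chi\rangle dx$, its gradient is determined by
$$\langle\boldsymbol\nabla\mathcal I_\nu^\mu(\varphi),\chi\rangle_{\dot{\mathbb H}^1}=\int\chi\,d\big((\nabla\varphi^*)_\#\mu-\nu\big).$$

### 2.2 The WDHA Algorithm and Its Upper Bound

Given inputs $\mu_1,\dots,\mu_n$, let $\tilde\varphi_i$ maximize $\mathcal I_\nu^{\mu_i}$ over $\mathbb F_{\alpha,\beta}$. The objective and its squared Wasserstein gradient norm are
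$$\mathcal F_{\alpha,\beta}(\nu)=\frac1n\sum_i\mathcal I_\nu^{\mu_i}(\tilde\varphi_i),\qquad \mathcal G_{\alpha,\beta}(\nu)=\int\Big|x-\frac1n\sum_i\nabla\tilde\varphi_i\Big|^2d\nu .$$
With $\mathcal P$ the $\dot{\mathbb H}^1$ projection onto $\mathbb F_{\alpha,\beta}$, WDHA iterates
$$\varphi_i^{t+1}=\mathcal P\big(\varphi_i^t+\eta\boldsymbol\nabla\mathcal I_{\nu^t}^{\mu_i}(\varphi_i^t)\big),\qquad \nu^{t+1}=(\mathrm{id}+\tau u^t)_\#\nu^t,\qquad u^t=\frac1n\sum_i\nabla\varphi_i^t-\mathrm{id}.$$
Here a factor $1/n$ is absorbed into $\eta$.

The main theorem of Kim et al. (2025a) assumes $a\le\mu_i\le b$ and $\sup_t\|\nu^t\|_\infty\le V$. Its step sizes satisfy, in particular,
$$\eta<\frac{\alpha}{b\beta^d},\qquad \tau<\frac{(a\alpha^d/\beta)^2}{4V}\,\eta. \tag{1}$$
Its conclusion has the form
$$\tau\sum_{t\le T}\mathcal G_{\alpha,\beta}(\nu^t)\le C,\qquad\text{hence}\qquad\min_{t\le T}\mathcal G_{\alpha,\beta}(\nu^t)\le\frac{C}{\tau T}. \tag{2}$$
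We use (2) only for comparison.

## 3. Lower Bounds for Barycenter Algorithms

### 3.1 Existing Approach: Descent with Exact Transport Maps

We begin with the simpler example. For $\tau\in(0,1]$, Wasserstein gradient descent on the barycenter functional is
$$\nu^{t+1}=\Big((1-\tau)\,\mathrm{id}+\frac\tau n\sum_iT_{\nu^t}^{\mu_i}\Big)_\#\nu^t,$$
and the squared gradient norm is $\mathcal G(\nu)=\int|x-\frac1n\sum_iT_\nu^{\mu_i}|^2d\nu$. The case $\tau=1$ is the fixed-point iteration.

By Zemel & Panaretos (2019, Lemmas 1 and 2), the iterates stay absolutely continuous, and each step lowers the objective by at least $(\tau-\tau^2/2)\mathcal G(\nu^t)$. On a bounded domain, this gives $\min_{t\le T}\mathcal G(\nu^t)=O(1/T)$.

**Theorem 3.1 (Lower bound with exact maps).** *Let $d=2$, $n=3$ and $\tau\in(0,1]$.*

*(i) For every $T$, there are $C^\infty$ densities $\mu_1,\mu_2,\mu_3,\nu^1$ supported in $B(0,9)$ such that $\mathcal G(\nu^t)\ge1/T$ for all $t\le T$.*

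*(ii) There are compactly supported $C^\infty$ densities $\mu_1,\mu_2,\mu_3,\nu^1$ such that $\mathcal G(\nu^t)\ge t^{-1-o(1)}$ as $t\to\infty$.*

In this example, a parcel of mass about $1/T$ travels at unit speed, and its passage releases the next parcel. The mechanism resembles the classical slow instance of the Ford–Fulkerson method (Edmonds & Karp, 1972). It relies on discontinuous transport maps, so WDHA needs a different construction.

### 3.2 Our Construction: An Hourglass for WDHA

We build a velocity field with two nearly still regions, joined by a short channel in which the speed is of order one. A thin stream with flux $\varepsilon$ contributes about $\varepsilon$ to the squared gradient norm, and it can run for a time of order $1/\varepsilon$.

The difficulty is that the potentials react to the mass already transferred. We arrange for this reaction to push new mass into the channel and to carry arriving mass away. The first effect sustains the stream, and the second keeps its density bounded.

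Fix rational numbers with
$$0<\alpha<1<\beta\le1+10^{-11}(1-\alpha)^2, \tag{3}$$
and put $\gamma=\beta-\alpha$ and $\lambda=(\beta-1)/15$. Until Theorem 3.7, $\Omega$ is the unit disk.

Let $e_k=(\cos\frac{k\pi}6,\sin\frac{k\pi}6)$ and $s_k=\langle x,e_k\rangle$ for $k=0,\dots,5$. *Symmetric* means invariant under the symmetry group of the regular 12-gon with vertices $\pm e_k$.

**Blocks.** Let $r=10^{-4}$, $\delta=10^{-5}$, $\hat x=0.02(\cos70^\circ,\sin70^\circ)$ and $\hat s_k=\langle\hat x,e_k\rangle$. Then
$$(\hat s_5,\hat s_0,\hat s_4,\hat s_1,\hat s_3,\hat s_2)\approx(3.47,\ 6.84,\ 12.86,\ 15.32,\ 18.79,\ 19.70)\times10^{-3}.$$
We use three *heavy* base points $re_0$, $0.4e_0$, $(0.1,0.001)$ and two *light* base points $x_\pm=\hat x\pm2\delta e_0$. The *blocks* are the disks of radius $\delta/10$ around the points of their orbits.

The symmetric measure $\nu^\circ$ spreads mass $m$ uniformly over the blocks of each light orbit, and mass $(1-2m)/3$ over those of each heavy orbit. The *projections* of a block are its six images under $x\mapsto|s_k|$.

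**Potentials.** Let $c_1<c_2<c_3$ be the midpoints between consecutive numbers in $0,\frac12,\frac{\sqrt3}2,1$. Define
$$O_0=(c_1r,c_2r)\cup(c_3r,2r)\cup(0.19,\,0.4c_2)\cup(0.4c_3,\,1),\qquad J=(3r,\,0.18),$$
$$I_1=(\hat s_5-4\delta,\ \hat s_0+0.8\delta),\quad I_2=(\hat s_0-0.8\delta,\ \hat s_4+4\delta),\quad I_3=(\hat s_3-4\delta,\ \hat s_3+4\delta).$$
Define ten subsets of $J$ by
$$O_1=(\hat s_0-\delta,\,0.18),\quad O_2=(\hat s_0+\delta,\,0.18),\quad O_3=O_4=(3r,\hat s_0),\quad O_{4+j}=I_j,\quad O_{7+j}=J\setminus I_j .$$

The $i$-th *profile* $S_i$ is the odd continuous function whose slope on $[0,1]$ is $\beta$ on $O_0\cup O_i$ and $\alpha$ elsewhere. Its *pieces* are the maximal subintervals of $[0,1]$ on which it is affine, and its *kinks* are the points separating them.

For a profile $S$ and a direction $e_k$, use coordinates $s=\langle x,e_k\rangle$ and $z=\langle x,e_k^\perp\rangle$, and set
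$$\varphi(x)=\int_0^sS+\frac\beta2z^2\ \in\mathbb F_{\alpha,\beta}. \tag{4}$$
Choose integers $p,n$ with $\omega:=p/n=\lambda/\gamma<1/60$. Take $p$ copies of each of the 60 potentials (4), and $n-60p$ copies of $\beta|x|^2/2$. Let $u^\circ$ be the velocity field of this $n$-tuple.

**Lemma 3.2 (Velocity field).** *The field $u^\circ$ vanishes near every block. On $B(\hat x,3\delta)$ it equals $f^\circ(s_0)e_0$, where $f^\circ(s)=\lambda(\delta-|s-\hat s_0|)_+$.*

**Inputs.** To the potential $\beta|x|^2/2$ we attach the uniform distribution on $\Omega$.

For a potential (4), note that each piece of slope $\beta$ contains a projection of a block. Choose a $C^1$, piecewise $C^2$ function $h_0$ on $[0,1]$ with the following properties:

- $h_0'(0)=0$, and $h_0=0$ on $[\frac12,1]$.
- On $[0,\frac12)$, $h_0$ is negative inside pieces of slope $\alpha$ and positive inside pieces of slope $\beta$. At the kinks, $|h_0'|=1$.
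- $h_0''\ge c$ on $[0,\frac12]$, except on one closed interval in each piece of slope $\beta$. This interval lies in the interior of a projection of a block.

To obtain $h_0$, use a parabola on each piece of slope $\alpha$. On each piece of slope $\beta$, let two convex parabolas meet at a sufficiently high peak, and round off the peak.

Let $\zeta_0$ be the $s$-marginal of $\nu^\circ$ plus $\iota h_0''(|s|)$. For small $\iota\in(0,m]$, it is a probability density on $[-\frac12,\frac12]$, bounded above and below.

Let $Z^0=(\nabla\varphi^*)_\#\mathrm{Leb}_\Omega$. Choose a bounded even signed density $\zeta_1$ on $[-\frac12,\frac12]$ that equals the $s$-marginal of $Z^0$ on $[0,0.45]$ and has the same mass and first moment as that marginal on $(0.45,1]$. Appendix A.3 shows that the marginal is bounded on $[0,0.45]$. With $\zeta=\zeta_0-a\zeta_1$, the input is
$$\mu=a\,\mathrm{Leb}_\Omega+(\nabla\varphi)_\#\big(\zeta\otimes\mathrm{Unif}\{0.6\le|z|\le0.65\}\big).$$
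For small $a>0$, this is a bounded probability density on $\Omega$ with $\mu\ge a$. By construction, $Z=(\nabla\varphi^*)_\#\mu$ satisfies
$$\int(s-\sigma)_+\,d(Z-\nu^\circ)=\iota h_0(\sigma)\qquad\text{for }0\le\sigma\le0.45. \tag{5}$$

### 3.3 Convergence Analysis

We first show that, near this configuration, the ascent step acts on finitely many parameters.

Let $\theta=(\theta_R)$ be indexed by the pieces $R$ of the ten profiles, omitting the pieces that contain $0$. For small $\theta$, let $S_\theta$ be the odd continuous profile obtained by adding $\theta_R$ to the affine function on $R$ and moving each kink to the new intersection point. The new pieces $R(\theta)$ have endpoints that are affine in $\theta$. Let $\boldsymbol\varphi_\theta$ be the resulting $n$-tuple, in which $\beta|x|^2/2$ is unchanged, and let $u_\theta$ be its velocity field.

For each profile, put $Z_\theta=(\nabla\varphi_\theta^*)_\#\mu$. For symmetric $\nu$, put $E_{\theta,\nu}(\sigma)=Z_\theta(s>\sigma)-\nu(s>\sigma)$. With $\ell(s)=\sqrt{1-s^2}$, consider the equations
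$$\frac2\eta\int_{R(\theta^+)}\ell\,(S_{\theta^+}-S_\theta)=\Psi_R(\theta,\theta^+,\nu):=\int_{R(\theta^+)}E_{\theta,\nu}\qquad\text{for all }R. \tag{6}$$
By (5), $\Psi(0,0,\nu^\circ)=0$.

**Lemma 3.3 (Exact form of the ascent step).** *Fix a small $a$. Let $\nu$ be a symmetric probability density supported in $B(0,0.41)$, and suppose that (6) holds. If*
$$|\theta|,\quad|\theta^+|,\quad|\theta^+-\theta|/\eta,\quad\sup_\sigma|\nu(s_0>\sigma)-\nu^\circ(s_0>\sigma)|$$
*are small enough, then the projected ascent step at $\nu$ maps $\boldsymbol\varphi_\theta$ to $\boldsymbol\varphi_{\theta^+}$. Moreover, $\boldsymbol\varphi_0$ is a tuple of maximizers at $\nu^\circ$.*

Next we describe how the parameters react to a flux through the channel. Put
$$\Phi_R(x)=\sum_{k=0}^5\mathrm{Leb}\big(R\cap[0,|s_k|]\big),\qquad \xi_R=\Phi_R(\hat x+\delta e_0)-\Phi_R(\hat x-\delta e_0).$$
For each base point $x$, let $(B\theta)_x=\sum_R\theta_R\nabla\Phi_R(x)$. On the block at $x$, the field $u_\theta$ is the constant $\omega(B\theta)_x$. Let $M$ be the diagonal matrix that multiplies the component at $x$ by $\omega/12$ times the mass of its orbit.

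Define the positive definite matrix $K=K_1+K_2$ by
$$\theta^\top K_1\theta=\sum_R\frac{\zeta_0(R)}{S'|_R}\theta_R^2,\qquad\theta^\top K_2\theta=\frac\iota\gamma\sum_{\text{kinks}}(\theta_{\rm left}-\theta_{\rm right})^2,$$
where omitted pieces have $\theta=0$. Finally, let $k^-(\theta)$ be the kink of the first profile near $\hat s_0-\delta$, and $k^+(\theta)$ the kink of the second profile near $\hat s_0+\delta$. These are the two ends of the channel.

**Lemma 3.4 (Response to a unit flux).** *There are $\bar w$ and $\bar v\in\operatorname{range}B$ such that*
$$B\bar w=0,\qquad K\bar w+B^\top M\bar v+\xi=0. \tag{7}$$
*If $m$ is small, then $\omega\langle\bar v_{x_\pm},e_0\rangle>|\langle\nabla k^\pm,\bar w\rangle|$.*

Thus the nearly still regions on both sides drift forward faster than the ends of the channel move.

We now fix $m$ and $\iota$. Let $(\varepsilon_t)_{t\ge1}$ be a positive sequence of target fluxes with
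$$0\le\varepsilon_{t+1}^{-1/2}-\varepsilon_t^{-1/2}\le\tau,\qquad\sqrt{\varepsilon_1}+\tau\sum_t\varepsilon_t\le\varsigma. \tag{8}$$
In particular, $0\le\varepsilon_t-\varepsilon_{t+1}\le2\varsigma\tau\varepsilon_t$. In the analysis of WDHA, $o(1)$ denotes a quantity that is arbitrarily small, uniformly in $t$ and in all remaining choices, once $a$, $\eta$, $\tau/\eta$ and $\varsigma$ are small enough.

For a small fixed $\kappa>0$, call a sequence $(\vartheta^t)_{t\ge1}$ *admissible* if
$$|\vartheta^1|\le\sqrt\varsigma,\qquad|\vartheta^{t+1}-\vartheta^t-\tau\varepsilon_t\bar w|\le\kappa\tau\varepsilon_t,\qquad|B\vartheta^t-\varepsilon_t\bar v|\le\kappa\varepsilon_t .$$

**Lemma 3.5 (A stream of bounded density).** *To each admissible sequence one can assign nonnegative densities $\sigma^t$ on $B(\hat x,3\delta)$, each depending weakly continuously on the sequence in the product topology, such that:*

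*(i) $\sigma^{t+1}=(\mathrm{id}+\tau u_{\vartheta^t})_\#\sigma^t$, $\ \sigma^t(\Omega)\le C\varsigma$ and $\|\sigma^t\|_\infty\le C$;*

*(ii) $\sigma^t(|s_0-\hat s_0|\le\delta/2)\ge c\varepsilon_t$ and $\int|u_{\vartheta^t}|\,d\sigma^t\le C\varepsilon_t$;*

*(iii) $\int\Phi_{R(\theta)}\,d(\sigma^{t+1}-\sigma^t)=\tau\varepsilon_t(\xi_R+o(1))$ whenever $\theta=o(1)$.*

A fixed-point argument then finds a stream that generates exactly the potentials that carry it.

**Lemma 3.6 (A self-consistent run).** *Let $a$ be small, and then let $\eta$, $\tau/\eta$ and $\varsigma$ be small. There is a WDHA run $(\nu^t,\boldsymbol\varphi_{\theta^t})$ with $(\theta^t)$ admissible. Each $\nu^t$ consists of the blocks of $\nu^\circ$, translated by $O(\varsigma)$ and reweighted by $1-O(\varsigma)$, together with 12 times the symmetrization of $\sigma^t$.*

We can now state the main result.

**Theorem 3.7 (Lower bound for WDHA).** *Let $d\ge2$, let $\Omega$ be the product of the unit disk with $[0,1]^{d-2}$, and let $\alpha,\beta$ be rational numbers satisfying (3). There are constants $a,b,c,V>0$ and densities $\mu_1,\dots,\mu_n$, with $a\le\mu_i\le b$ on $\Omega$, for which the following holds.*

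*Let $0<\eta\le c$ and $0<\tau\le c\eta$. Let $g_1\ge g_2\ge\dots\ge0$ satisfy $g_1\le c$ and $\tau\sum_tg_t\le c$. Then there is an initialization whose WDHA iterates converge weakly to a limit $\nu^\infty$ and satisfy, for every $t\ge1$,*
$$\|\nu^t\|_\infty\le V,\qquad\mathcal G_{\alpha,\beta}(\nu^t)\ge g_t,\qquad\mathcal F_{\alpha,\beta}(\nu^t)-\mathcal F_{\alpha,\beta}(\nu^\infty)\ge\tau\sum_{j\ge t}g_j .$$
*In particular, for every $T\ge1/\tau$, some initialization gives*
$$\min_{t\le T}\mathcal G_{\alpha,\beta}(\nu^t)\ge\frac c{\tau T}.$$

**Remark 3.8.**

(i) The bounds $a\le\mu_i\le b$ remain true when $a$ is decreased and $b$ is increased. After this adjustment, the theorem covers every pair of step sizes satisfying (1).

(ii) The inputs do not depend on $T$, on $(g_t)$ or on the step sizes. Up to constants, every decreasing lower bound that (2) does not rule out is attained on one instance.

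(iii) The theorem concerns $\mathcal F_{\alpha,\beta}$, as does (2). We do not claim that the unconstrained Kantorovich potentials lie in $\mathbb F_{\alpha,\beta}$, or that $\nu^\infty$ is a minimizer.

## 4. Conclusion

We showed that the $1/T$ stationarity rate is sharp for WDHA and for Wasserstein gradient descent with exact maps, already in the plane. In both examples, only a small amount of mass moves quickly at any time, and its motion releases more mass at the same slow pace. A faster guarantee needs an additional hypothesis that excludes this behavior. Whether WDHA can be equally slow for large $\beta$, or in dimension one, remains open.

## Appendix A. Technical Details

### A.1 Proof of Theorem 3.1

The notation here is local to this proof.

(i) Put $\varepsilon=1/(2T)$, $r=\tau/100$, $v=(1,0)$ and $z=(\tau/2-2,\,2)$. Let $\mathsf b_x$ be a smooth probability density supported in $B(x,r)$. Define
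$$\mu_1=\tfrac{1-\varepsilon}2\mathsf b_{3v}+\tfrac{1+\varepsilon}2\mathsf b_{-3v},\qquad\mu_2=\tfrac{1+\varepsilon}2\mathsf b_{3v}+\tfrac{1-\varepsilon}2\mathsf b_{-3v},\qquad\mu_3=\tfrac12\mathsf b_{3z}+\tfrac12\mathsf b_{-3z},$$
$$\nu^1=\tfrac12\mathsf b_{2v+z}+\tfrac{1-\varepsilon}2\mathsf b_{-2v-z}+\tfrac\varepsilon2\mathsf b_{2v-z}.$$

Let $A=B(2v+z,r)$, and let $D$ be the closed $r$-neighborhood of the segment $[\tau/2-4,-3\tau/2]\times\{2\}$. The convex sets $D,-A,A,-D$ lie in this order from left to right, with horizontal gaps at least $\tau-2r$. Their union has diameter less than $10$. We show by induction that:

- $\nu^t$ is supported on these four sets, and $\nu^t(A\cup D)=\frac12$;
- the right half-plane has mass $\frac{1+\varepsilon}2$ for odd $t$ and $\frac{1-\varepsilon}2$ for even $t$.

Write $T_i=T_{\nu^t}^{\mu_i}$. Optimal maps are monotone. Since $\langle x,z\rangle\ge3$ on $A\cup D$, the map $T_3$ sends $A\cup D$ near $3z$ and the rest near $-3z$.

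For $i=1,2$, suppose that $x$ lies in a set to the left of the set containing $x'$. Then $T_i$ cannot send $x$ near $3v$ and $x'$ near $-3v$, since that would give
$$\langle x-x',T_ix-T_ix'\rangle\le-6(\tau-2r)+20r<0.$$

Let $t$ be odd and $\nu^t(A)\ge\varepsilon$. Comparing masses, $T_2$ sends exactly the right half-plane near $3v$. So does $T_1$, except on a subset $A'\subset A$ of mass $\varepsilon$. The average of the three maps therefore sends $A\setminus A'$, $D$, $-A$ and $-D$ into $A$, $D$, $-A$ and $-D$ respectively. It sends $A'$ into $B(z,r)$.

After the step, $A'$ lies within $r$ of $(-3\tau/2,2)$, hence in $D$. All other mass stays in its own set, by convexity. Moreover, $\mathcal G(\nu^t)\ge\varepsilon(2-2r)^2\ge1/T$.

An even step is the mirror image and moves mass $\varepsilon$ from $-A$ to $-D$. Since $(T+1)\varepsilon\le1$, both $A$ and $-A$ hold enough mass for $T$ steps.

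(ii) Take the instance with $T=2^k$, map $B(0,9)$ by a similarity onto $B_k=B((1/k,0),\,1/(100k^2))$, and give it weight proportional to $e^{-\sqrt k}$. Sum over $k\ge1$. The weights decay faster than any power of $k$, so the resulting densities are $C^\infty$.

The distance between any two of the disks exceeds both diameters. It follows that the union of optimal plans within the disks is cyclically monotone. Indeed, split a cycle into maximal runs that stay in one disk. Closing each run within its disk costs no more than jumping to the next disk.

The copies therefore evolve independently. For $2^{k-1}\le t\le2^k$, we obtain $\mathcal G(\nu^t)\ge ce^{-\sqrt k}k^{-4}2^{-k}=t^{-1-o(1)}$. ∎

### A.2 Proof of Lemma 3.2

Put $A(s)=\gamma^{-1}\sum_{i=1}^{10}(S_i(s)-\alpha s)-5s$. Since $\sum_ks_ke_k=3x$ and $\omega\gamma=\lambda$,
$$u^\circ(x)=(\beta-1)x+\lambda\sum_k\big(A(s_k)-5s_k\big)e_k=\lambda\sum_kA(s_k)e_k .$$
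The odd function $A$ has slope $5$ on $O_0$ and slope $-5$ on $[0,1]\setminus(O_0\cup J)$. On $J$ it equals $(\delta-|s-\hat s_0|)_+$. This proves the claim on $B(\hat x,3\delta)$, which contains the light base blocks. It also proves the claim near $(0.1,0.001)$.

For $\varrho\in\{r,0.4\}$, the choice of midpoints makes $A$ vanish at $0,\frac\varrho2,\frac{\sqrt3\varrho}2,\varrho$, with slopes $-5,5,-5,5$. Near the block at $\varrho e_0$, the field is therefore affine and vanishes at the center. Its Jacobian there is $5\lambda\sum_k(-1)^ke_ke_k^\top=0$. Symmetry covers the other blocks. ∎

### A.3 Proof of Lemma 3.3

We certify the projection by a twice-integrated residual. This device is familiar from shape-constrained estimation (Groeneboom et al., 2001) and from duality under Hessian constraints (Bołbotowski & Bouchitté, 2024).

Fix an input of type (4), and put $D=S_{\theta^+}-S_\theta$. By the variational characterization of the projection, we must show that
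$$L(\chi):=\int\chi\,d(Z_\theta-\nu)-\frac1\eta\int_\Omega D(s)\,\partial_s\chi\,dx\le0$$
for all $\chi=\psi-\varphi_{\theta^+}$ with $\psi\in\mathbb F_{\alpha,\beta}$.

By symmetry, we may assume that $\chi$ is even in $s$ and in $z$. It is concave in $z$. It is convex in $s$ where $S_{\theta^+}'=\alpha$, and jointly concave where $S'_{\theta^+}=\beta$.

Let $\chi_0(s)=\chi(s,\frac12)$ for $|s|\le0.45$, continued along its tangent lines outside this range. Put $\chi_\perp=\chi-\chi_0$ and $\Sigma=\partial\Omega\cap\{s\ge r/8\}$. Define
$$N_0=\int_0^{0.45}\operatorname{dist}(s,\text{kinks of }S_{\theta^+})\,|\chi_0''|\,ds,\qquad N_1=\int_\Sigma|\chi_\perp| .$$

*Step 1: the one-dimensional part.* Let
$$h(\sigma)=\int_\sigma^1\big(E_{\theta,\nu}-2\ell D/\eta\big).$$
By (6), $h$ vanishes at the kinks of $S_{\theta^+}$. By (5), $h'$ is uniformly close to $\iota h_0'$ on $[0,0.45]$.

On this interval, $h$ is therefore negative on the new pieces of slope $\alpha$ and positive on those of slope $\beta$, with $|h|\ge c\operatorname{dist}(\cdot,\text{kinks})$. Integrating by parts twice gives
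$$L(\chi_0)=2\int_0^{0.45}h\chi_0''\le-cN_0 .$$

*Step 2: mass on the boundary.* The measure $(\nabla\varphi_\theta^*)_\#\mathrm{Leb}_\Omega$ has density at most $\beta^2$ inside $\Omega$. The points sent to $x\in\partial\Omega$ are $\nabla\varphi_\theta(x)+tx$ with $t\ge0$, and this parametrization has Jacobian in $[\alpha+t,\beta+t]$. So the boundary part has bounded density with respect to arc length.

For $s\ge r/8$, we have $0\le S_\theta(s)\le\beta s-\gamma r/8$. By (3),
$$|\nabla\varphi_\theta|^2\le\beta^2-(\gamma r/8)^2<1\qquad\text{on }\Sigma.$$
Hence $Z_\theta$ has density at least $ca$ on $\Sigma$.

*Step 3: the transverse part.* Put
$$\Lambda(s)=-\partial_z\chi\big(\min(|s|,0.45),\tfrac12\big)\ge0,\qquad\bar\Lambda=\Lambda(0.45)+\int_0^{0.45}\Lambda.$$
Concavity in $z$, and joint concavity beyond the last kink, give
$$\chi_\perp=-\Lambda(s)\big(|z|-\tfrac12\big)-\varpi,\qquad\varpi\ge0 .$$
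Also $\chi_\perp\ge0$ for $|s|\le0.45$ and $|z|\le\frac12$, so $\int\chi_\perp d\nu\ge0$.

The part of $Z_\theta$ coming from $\zeta$ lies in $\{|z|\ge0.6\}$. Its $s$-marginal is bounded below on $[0,0.48]$, independently of $a$. Together with Step 2, this gives, for small $a$,
$$\int\chi_\perp\,d(Z_\theta-\nu)\le-(c-Ca)\bar\Lambda-ca\int_\Sigma\varpi\le-caN_1 .$$

*Step 4: the term involving $D$.* We claim that
$$\Big|\int_\Omega D\,\partial_s\chi_\perp\Big|\le C|\theta^+-\theta|(N_0+N_1). \tag{9}$$
The function $D$ vanishes for $|s|\le r/8$, and $\|D\|_\infty+\|D'\|_{L^1}\le C|\theta^+-\theta|$. Moreover, $D'$ is supported near the kinks and their reflections.

Integrate by parts in $s$. The boundary term obeys (9) by the definition of $N_1$. It remains to show that $\int|\chi_\perp(s,z)|dz\le C(N_0+N_1)$ for each $s$ near a kink.

For $0\le s\le0.45$, the function $\chi_\perp(s,\cdot)$ is even, concave and zero at $\frac12$, and $\ell(s)>0.89$. Therefore
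$$|\chi_\perp(s,z)|\le2|\chi_\perp(s,\ell(s))|. \tag{10}$$
Let $\chi_1$ interpolate $\chi_0$ linearly between $0$, the kinks and $0.45$. The integral formula for the interpolation error gives $|\chi_0-\chi_1|\le CN_0$.

We use an elementary fact. If a continuous function $F$ is convex on one side of a point $k$ and concave on the other, then
$$|F(s)|\le2\sum_{j=\pm1,\pm2}|F(s+j\Delta)|. \tag{11}$$
To prove it, change sign and reflect so that $s\le k$ and $F$ is convex on the left. Then $F(s)\ge2F(s-\Delta)-F(s-2\Delta)$. Also $F(s)\le\max\{F(s-\Delta),F(\min(k,s+\Delta))\}$. If $k<s+\Delta$, concavity gives $F(k)\le2|F(s+\Delta)|+|F(s+2\Delta)|$, which proves (11).

Apply (11) to $F=\chi(\cdot,z)-\chi_1$ with $\Delta=c(\ell(s)-|z|)$. Here $c$ is small enough that $[s-2\Delta,s+2\Delta]$ lies in $(r/8,0.45)$, contains at most one kink, and stays in $\Omega$ at height $z$. By (10),
$$|\chi_\perp(s,z)|\le CN_0+4\sum_{j=\pm1,\pm2}\big|\chi_\perp\big(s+j\Delta,\ \ell(s+j\Delta)\big)\big| .$$
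Integrating in $z$ and changing variables to $s+j\Delta$ proves (9).

Combining the steps,
$$L(\chi)\le\big(-ca+C|\theta^+-\theta|/\eta\big)(N_0+N_1)\le0 .$$

*The uniform inputs.* Here $Z$ is uniform on $B(0,1/\beta)$, and $\chi$ is concave and may be assumed symmetric. Jensen's inequality along rays bounds $\int\chi\,dZ$ by the maximum of $\chi$ on the circle of radius $2/(3\beta)$. The convex hull of the orbit of any point on this circle contains $B(0,0.41)$. Hence $\int\chi\,dZ\le\int\chi\,d\nu$, and the potential does not move.

Finally, take $\theta=\theta^+=0$ and $\nu=\nu^\circ$. Then $L\le0$ is the first-order optimality condition for the concave functional $\mathcal I_{\nu^\circ}^\mu$. ∎

### A.4 Proof of Lemma 3.4

On $\operatorname{range}B$, the operator $BK^{-1}B^\top M$ is self-adjoint and positive definite for the inner product given by $M$. Solve $BK^{-1}(B^\top M\bar v+\xi)=0$ there, and put $\bar w=-K^{-1}(B^\top M\bar v+\xi)$. This gives (7).

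In the rest of this proof, constants do not depend on $m$ or on $\iota\le m$. The indexed pieces are of three kinds:

- The pieces $(2r,3r)$ and $(0.18,0.19)$ contain no projection of a block. Their columns of $B$ and entries of $\xi$ vanish.
- The pieces $I_1,I_2,I_3$ contain only light projections, so $K_{RR}\le Cm$.
- Every other piece contains a heavy projection, so $(K_1)_{RR}\ge c$. We call these pieces heavy.

Let $\pi$ have one component in $\mathbb R^2$ per base point. Put $\pi_\pm=\langle\pi_{x_\pm},e_0\rangle$ and $\Pi=\pi_{x_-}+\pi_{x_+}+2\delta e_0$. The entries of $B^\top\pi+\xi$ at $I_1,I_2,I_3$ are
$$\pi_-+1.8\delta+\langle\Pi,e_5\rangle,\qquad\pi_++1.8\delta+\langle\Pi,e_4\rangle,\qquad\langle\Pi,e_3\rangle. \tag{12}$$
These form an invertible affine function of $(\pi_-,\pi_+,\langle\Pi,e_3\rangle)$. It vanishes at
$$\pi_-=(0.8\sqrt3+0.6)\delta>0,\qquad\pi_+=(0.8\sqrt3-1)\delta>0,\qquad\langle\Pi,e_3\rangle=0. \tag{13}$$

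Fix a vector $\pi$ satisfying (13). Then $B^\top\pi+\xi$ is supported on the heavy pieces. Since $B\bar w=0$,
$$\bar w^\top K\bar w=-\langle B^\top\pi+\xi,\bar w\rangle\le C\max_{R\text{ heavy}}|\bar w_R|\le C(\bar w^\top K\bar w)^{1/2}.$$
So $\bar w^\top K\bar w\le C$. The pieces adjacent to $k^\pm$ are heavy, which gives $|\langle\nabla k^\pm,\bar w\rangle|\le C$.

For $R=I_j$, the Cauchy–Schwarz inequality gives $|(K\bar w)_R|\le(K_{RR}\,\bar w^\top K\bar w)^{1/2}\le C\sqrt m$. By (7), the quantities (12) evaluated at $M\bar v$ are $O(\sqrt m)$. Hence $\frac{\omega m}{12}\langle\bar v_{x_\pm},e_0\rangle$ is within $O(\sqrt m)$ of the positive numbers in (13). It follows that $\omega\langle\bar v_{x_\pm},e_0\rangle\to\infty$ as $m\to0$. ∎

### A.5 Proof of Lemma 3.5

For $t\le0$, set $\vartheta^t=\vartheta^1$ and $\varepsilon_t=\varepsilon_1$. Admissibility gives $\vartheta^t=o(1)$.

On $B(\hat x,3\delta)$, the vertical component of $u_{\vartheta^t}$ is a constant of size $O(\varepsilon_t)$. The horizontal component is a uniformly Lipschitz function $f_t(s_0)=f^\circ(s_0)+o(1)$. Write $k_t^\pm=k^\pm(\vartheta^t)$. Then $f_t$ has the following form:

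- It equals a constant $v_t^-$ to the left of $k_t^-$ and a constant $v_t^+$ to the right of $k_t^+$. We extend it to $\mathbb R$ by these constants.
- It has slope $\lambda$ on $[k_t^-,\hat s_0-0.9\delta]$ and slope $-\lambda$ on $[\hat s_0+0.9\delta,k_t^+]$.

By Lemma 3.4, we can fix $\kappa$ so that
$$v_t^\pm\quad\text{and}\quad r_t^\pm:=v_t^\pm-(k_{t+1}^\pm-k_t^\pm)/\tau\quad\text{lie in }[c\varepsilon_t,C\varepsilon_t]. \tag{14}$$
In particular, $f_t>0$, and $F_t=\mathrm{id}+\tau f_t$ is an increasing homeomorphism.

*Definition of the stream.* For each integer $j\ge-\varepsilon_1^{-1/2}/\tau$, let *packet $j$* be mass $\tau\varepsilon_j$ spread uniformly on $[\hat s_0,F_j(\hat s_0)]$ at time $j+1$. Transport it forward and backward in time by the maps $F_t$. Consecutive packets are adjacent and do not overlap.

Let $\rho_t$ be the total density at time $t$. Its mass is at most $C\varsigma$. Let $\sigma^t$ be the product of $\rho_t$ with the uniform law on a vertical interval of length $\delta$. This interval is centered at the height of $\hat x$ at time $1$, and it moves with the vertical velocity.

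At a given time, each packet depends continuously on finitely many terms of the sequence. The packet masses are summable, so $\sigma^t$ has the stated continuity.

*Density bound.* We claim that
$$\rho_t(s)\le\frac{C\varepsilon_t}{\varepsilon_t+\operatorname{dist}\big(s,\mathbb R\setminus(k_t^-,k_t^+)\big)}. \tag{15}$$
Follow a particle $x_t$ of packet $j$. For almost every particle,
$$\rho_{t+1}(x_{t+1})=\frac{\rho_t(x_t)}{1+\tau f_t'(x_t)} .$$
The particle crosses the middle zone $|s-\hat s_0|\le0.9\delta$ in $O(1/\tau)$ steps. During this passage its density is $O(\varepsilon_j)$, and $\varepsilon_t$ is comparable to $\varepsilon_j$.

Before the passage, $d_t=x_t-k_t^-$ satisfies
$$d_{t+1}=d_t+\tau\lambda(d_t)_++\tau r_t^- .$$
Since $\varepsilon_t\ge\varepsilon_j$, (14) shows that $\rho_t(x_t)\big((d_t)_++c'\varepsilon_j\big)$ is nondecreasing for a small constant $c'$. It is therefore at most $C\varepsilon_j$, which gives (15) before the passage.

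After the passage, $d_t=k_t^+-x_t$ satisfies
$$d_{t+1}=d_t-\tau\lambda(d_t)_+-\tau r_t^+ .$$
As long as $\tau(t-j)\le\varepsilon_j^{-1/2}$, (8) gives $\varepsilon_t\ge\varepsilon_j/4$. If also $d_t\ge0$, then
$$d_{t+1}+c'\varepsilon_j\le(1-\tau\lambda)(d_t+c'\varepsilon_j).$$
So the particle passes $k_t^+$ while $\tau(t-j)\le C\log(1/\varepsilon_j)<\varepsilon_j^{-1/2}$. Until then, $\rho_t(x_t)(d_t+c'\varepsilon_j)$ is nonincreasing. The crossing step changes the density by a bounded factor, and afterwards the density is constant. This proves (15).

The same recursions show that, at times $t\ge1$, every particle is within $C\varsigma$ of $[k_t^-,k_t^+]$. The total vertical displacement is also $O(\varsigma)$. This proves (i).

*The flux.* By (14), (15) and the Lipschitz bound, $\rho_tf_t\le C\varepsilon_t$ everywhere.

Fix $\delta'<\delta$ and $t\ge1$. A point with $|s-\hat s_0|\le\delta'$ belongs to a packet $j$ with $\tau|t-j|\le C(\delta')$. Along its path between times $j+1$ and $t$, we have $f_l'=(f^\circ)'$ except within $o(1)$ of $\hat s_0$ and $\hat s_0\pm0.8\delta$. The path spends only $o(1)/\tau$ steps there.

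The changes of $\log\rho$ and $\log f^\circ$ along the path therefore cancel up to $o(1)$. At time $j+1$, their product $\rho f^\circ$ is $(1+o(1))\varepsilon_j$. Hence
$$\rho_tf_t=(1+o(1))\varepsilon_t\qquad\text{on }|s-\hat s_0|\le\delta' .$$
Together with the bound on $\rho_tf_t$, this proves (ii).

Let $\tau q_t(s)=\int_{F_t^{-1}(s)}^s\rho_t$ be the mass that crosses $s$ during step $t$. On the interval of integration, $f_t$ is constant up to a factor $1+O(\tau)$. So $q_t(s)$ is, up to such a factor, an average of $\rho_tf_t$. Since $\delta'$ is arbitrary,
$$\big\|q_t-\varepsilon_t\mathbf 1_{[\hat s_0-\delta,\hat s_0+\delta]}\big\|_{L^1}=o(1)\varepsilon_t .$$

In (iii), the term $k=0$ of $\Phi_{R(\theta)}$ contributes $\tau\int_{R(\theta)}q_t$. The other terms are affine on $B(\hat x,3\delta)$, and the first moment of the stream changes by $\tau\varepsilon_t(2\delta e_0+o(1))$. Adding the terms gives (iii). ∎

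### A.6 Proof of Lemma 3.6

*Step 1: linearization.* We have $\partial S_\theta/\partial\theta_R=\mathbf 1_{R(\theta)}$ on $[0,1]$. So the left side of (6) is $\eta^{-1}W(\theta,\theta^+)(\theta^+-\theta)$, where $W(\cdot,\cdot)$ is a Lipschitz matrix function and
$$W:=W(0,0)=\operatorname{diag}\Big(2\int_R\ell\Big).$$
The function $\Psi$ is bounded and Lipschitz in $\theta^+$. For small $\eta$, the contraction principle gives a unique solution $\theta^+=\theta+O(\eta)$ of (6), continuous in the data.

To describe the dependence of $\Psi$ on $\theta$, let $H(s,y_2)=\max_{|z|\le\ell(s)}(zy_2-\beta z^2/2)$. This function is concave and $C^1$ in $s\in(-1,1)$. The $s$-coordinate of $\nabla\varphi_\theta^*(y)$ exceeds $\sigma$ exactly when $y_1>S_\theta(\sigma)-\partial_sH(\sigma,y_2)$. Hence
$$Z_\theta(s>\sigma)=\zeta\{s:S(s)>S_\theta(\sigma)\}+a\,\Gamma(\sigma,S_\theta(\sigma)),$$
where $\Gamma$ is $2$-Lipschitz in its second argument.

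Near $(0,0,\nu^\circ)$, the increments of $\Psi$ are therefore as follows.

- A change $\Delta$ of $\theta$ changes $\Psi$ by $-K_1\Delta+o(1)|\Delta|$. This follows by integrating the last display over $R(\theta^+)$, since $\zeta=\zeta_0+O(a)$ is bounded.
- A change $\Delta$ of $\theta^+$ changes $\Psi$ by $-K_2\Delta+o(1)|\Delta|$. Indeed, near a kink $k$ we have $E_{\theta,\nu}=-\iota h_0'(k)+o(1)$, and the kink moves by $h_0'(k)(\Delta_{\rm left}-\Delta_{\rm right})/\gamma$.
- Replacing a symmetric $\nu$ by a symmetric $\nu'$ changes $\Psi_R$ by exactly $-\frac1{12}\int\Phi_{R(\theta^+)}\,d(\nu'-\nu)$.

*Step 2: a map on admissible sequences.* Fix an admissible sequence $\vartheta$ and its stream $(\sigma^t)$. For small $X\in\operatorname{range}B$, translate the block at each base point $x$ by $\omega X_x$, and extend symmetrically. Add 12 times the symmetrization of $\sigma^t$, and rescale the blocks so that the total mass is one. Call the result $\nu^t[X]$.

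Choose $(\theta^1,X^1)$ so that $B\theta^1=\varepsilon_1\bar v$ and (6) holds at $(\theta^1,\ \theta^1+\tau\varepsilon_1\bar w,\ \nu^1[X^1])$. By Step 1, this system is an $o(1)$-Lipschitz perturbation of the linear map
$$(\theta,X)\mapsto(B\theta,\ K\theta+B^\top MX),$$
with residual $O(\varsigma)$ at the origin. An element of the kernel satisfies $\theta^\top K\theta=0$, and then $X^\top MX=0$. So the linear map is invertible, with its first component taken in $\operatorname{range}B$. There is thus a unique small solution. It has size $O(\varsigma)$ and depends continuously on the stream.

For $t\ge1$, let $\theta^{t+1}$ solve (6) at $\theta^t$ and $\nu^t:=\nu^t[X^t]$, and put $X^{t+1}=X^t+\tau B\theta^t$.

*Step 3: the new sequence is admissible.* We use a two-timescale tracking argument, as in Lin et al. (2020), but apply it to the increments. Put
$$w_t=\frac{\theta^{t+1}-\theta^t}\tau,\qquad v_t=B\theta^t,\qquad y_t=\frac\eta\tau W^{-1}\Psi(\theta^t,\theta^{t+1},\nu^t).$$
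By (6), $y_t=(I+o(1))w_t$. Define the two errors
$$P_t=y_t+K^{-1}(B^\top Mv_t+\varepsilon_t\xi),\qquad Q_t=v_t-\varepsilon_t\bar v .$$
By (7),
$$y_t=\varepsilon_t\bar w+P_t-K^{-1}B^\top MQ_t. \tag{16}$$
For a small constant $\kappa_1$, we prove by induction that
$$\|P_t\|_W\le\kappa_1^2\varepsilon_t,\qquad\|Q_t\|_M\le\kappa_1\varepsilon_t. \tag{17}$$
Initially, $Q_1=0$ and $P_1=o(1)\varepsilon_1$.

Suppose that (17) holds up to time $t$. Then $w_j$ and $v_j$ are $O(\varepsilon_j)$ for $j\le t$. So $\theta^{t+1}$ and $X^{t+1}$ are $O(\varsigma)$, and Step 1 applies. With Lemma 3.5(iii), it gives
$$y_{t+1}=y_t-\eta W^{-1}\big[K_1w_t+K_2w_{t+1}+B^\top Mv_t+\varepsilon_t\xi+o(1)(\varepsilon_t+|w_{t+1}|)\big].$$
This first shows that $y_{t+1}-y_t=O(\eta)\varepsilon_t$. Hence both $w_t$ and $w_{t+1}$ equal $y_t+o(1)\varepsilon_t$.

Now use $v_{t+1}=v_t+\tau Bw_t$, (16), $B\bar w=0$ and $\tau=o(1)\eta$. We obtain
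$$P_{t+1}=(I-\eta W^{-1}K)P_t+o(1)\eta\varepsilon_t,$$
$$Q_{t+1}=(I-\tau BK^{-1}B^\top M)Q_t+\tau BP_t+o(1)\tau\varepsilon_t .$$
The first matrix contracts $\|\cdot\|_W$ by a factor $1-c\eta$. The second contracts $\|\cdot\|_M$ on $\operatorname{range}B$ by a factor $1-c\tau$. Since $\varepsilon_{t+1}\ge(1-2\varsigma\tau)\varepsilon_t$, (17) follows at time $t+1$, provided that $\kappa_1$ is small and the $o(1)$ terms are small relative to $\kappa_1^2$.

By (16) and (17), $|w_t-\varepsilon_t\bar w|+|v_t-\varepsilon_t\bar v|\le C\kappa_1\varepsilon_t$. Taking $C\kappa_1\le\kappa$ makes $(\theta^t)$ admissible.

*Step 4: the fixed point.* The admissible sequences form a convex set that is compact in the product topology. It is nonempty: if $B\bar\theta=\bar v$, it contains $\vartheta^t=\varepsilon_t\bar\theta+\tau\sum_{j<t}\varepsilon_j\bar w$.

The map $\vartheta\mapsto\theta$ is a continuous self-map of this set. By the Schauder–Tychonoff theorem, it has a fixed point.

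At the fixed point, both the blocks and the stream move by $\mathrm{id}+\tau u_{\theta^t}$, which is the descent step of WDHA. The four quantities in Lemma 3.3 are $O(\varsigma)$. Once $\varsigma$ is small in terms of $a$, that lemma gives the ascent step. ∎

### A.7 Proof of Theorem 3.7

*Higher dimensions.* For $d>2$, multiply all measures by Lebesgue measure on $[0,1]^{d-2}$. Add $|x'|^2/2$ to all potentials, where $x'$ denotes the extra coordinates. The extra components of the velocity vanish.

The functional $L$ of Appendix A.3 sees only the average of $\psi$ over $x'$, and this average lies in $\mathbb F_{\alpha,\beta}$ on the disk. So Lemmas 3.3 and 3.6 carry over. We fix $a$ as these lemmas require.

*Stability of the maximizers.* Let $\Omega'=B(0,0.41)\times[0,1]^{d-2}$. We claim that, for any choice of maximizers at $\nu$,
$$\frac1n\sum_i\nabla\tilde\varphi_i-\mathrm{id}\ \longrightarrow\ u^\circ\quad\text{uniformly on }\Omega'\quad\text{as }\nu\to\nu^\circ\text{ weakly}. \tag{18}$$

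Modulo affine functions, $\mathbb F_{\alpha,\beta}$ is compact in $C^1$. The functional $\mathcal I_\nu^\mu$ tends to $-\infty$ as the linear part grows, uniformly while the mean of $\nu$ stays away from $\partial\Omega$. Thus maximizers exist and lie in a compact set, and their limit points are maximizers at $\nu^\circ$. The same compactness shows that $\mathcal F_{\alpha,\beta}$ is weakly continuous near $\nu^\circ$.

Let $\varphi$ be our maximizer at $\nu^\circ$, and let $\psi$ be another. Their midpoint cannot have a larger value. Since $\mu\ge a$, the inequality $(\frac{\varphi+\psi}2)^*\le\frac{\varphi^*+\psi^*}2$ must be an equality throughout $\Omega$. This forces $\nabla\varphi^*=\nabla\psi^*$ on $\Omega$. As $\nabla\varphi(\Omega')\subset\Omega$, we get $\nabla\psi=\nabla\varphi$ on $\Omega'$, which proves (18).

*Bounds along the run.* Take the run of Lemma 3.6, with $\varsigma$ small. Lemma 3.5(i) gives $\|\nu^t\|_\infty\le V$.

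By (18) and Lemma 3.2, the Wasserstein gradient has norm at least $\lambda\delta/4$ on the part of the stream where $|s_0-\hat s_0|\le\delta/2$. Lemma 3.5(ii) then gives
$$\mathcal G_{\alpha,\beta}(\nu^t)\ge c_*\varepsilon_t$$
for a constant $c_*>0$. The same lemma, together with admissibility, gives
$$\int|u^t|^2d\nu^t\ge c\varepsilon_t,\qquad\int|u^t|\,d\nu^t\le C\varepsilon_t .$$
By the second bound, $\nu^t$ converges in $\mathcal W_1$ to a limit $\nu^\infty$ near $\nu^\circ$.

Let $U=|x|^2/2-\frac1n\sum_i\tilde\varphi_i$, with maximizers taken at $\nu^\infty$. By (18), $-\nabla U=u^j+o(1)$ on $\Omega'$, uniformly in $j$. Using these maximizers as competitors at $\nu^t$,
$$\mathcal F_{\alpha,\beta}(\nu^t)-\mathcal F_{\alpha,\beta}(\nu^\infty)\ge\sum_{j\ge t}\int U\,d(\nu^j-\nu^{j+1})\ge\tau\sum_{j\ge t}\int\big(|u^j|^2-o(1)|u^j|\big)d\nu^j\ge c_*\tau\sum_{j\ge t}\varepsilon_j ,$$
after decreasing $c_*$ if necessary.

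*Choice of the flux.* It remains to find $\varepsilon_t\ge\tilde g_t:=g_t/c_*$ satisfying (8). Fix $l_0$ with $2^{-l_0}\le\varsigma/6$. Take the constant $c$ of the theorem so small that $\tilde g_1\le4^{-l_0}$ and $\tau\sum_t\tilde g_t\le\varsigma/12$. Define
$$t_l=\#\{t:\tilde g_t>4^{-l-1}\},\qquad\varepsilon_t=\max_{l\ge l_0}\big(2^l+\tau(t-t_l)_+\big)^{-2}.$$

The first condition in (8) holds because $\varepsilon_t^{-1/2}$ is a minimum of sequences with increments in $[0,\tau]$. If $4^{-l-1}<\tilde g_t\le4^{-l}$, then $t\le t_l$, so $\varepsilon_t\ge4^{-l}\ge\tilde g_t$. Finally,
$$\sqrt{\varepsilon_1}+\tau\sum_t\varepsilon_t\le2^{-l_0}+\sum_{l\ge l_0}\big(\tau t_l4^{-l}+2^{-l}\big)\le3\cdot2^{-l_0}+6\tau\sum_t\tilde g_t\le\varsigma .$$

The last assertion of the theorem is the case $g_t=c/(\tau T)$ for $t\le T$ and $g_t=0$ afterwards. ∎
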